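# Federated Learning with S Known Strongly Convex Client Types: A Square-Root Law for Adaptation from Per-Client Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients join or leave a federated learning (FL) system, the server has to find the optimum of a new objective. We determine the worst-case round complexity of this task, up to logarithmic factors, in the following model. Every client has one of $S$ types. The server knows the differentiable, $\mu$-strongly convex loss of each type, but does not know which client has which type. It learns only by broadcasting models and receiving each client's gradient, and its own computation is not counted.

We show that $O(\sqrt S\log S)$ rounds, with one model per round, suffice for any accuracy. The bound is independent of the dimension, the condition number and the number of clients. If client gradients differ from those of their types by at most $\delta$, the error is $O(S\delta/\mu)$.

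Conversely, for every fixed $\eta>0$, randomized protocols need $\Omega(S^{1/2-\eta})$ rounds on smooth instances whose dimension, condition number and inverse accuracy are polynomial in $S$. With quasi-polynomial dimension and condition number, they need $\Omega(\sqrt S/\log^{5/2}S)$ rounds. We also obtain a nearly tight trade-off between the number of rounds and the number of broadcast models.

## 1 Introduction

In FL, a server trains a model on data that remain with its clients. If the set of clients changes, the objective changes with it. Anonymous (n.d.) studies this setting under the assumption that clients come from finitely many latent types. That paper proposes broadcasting a fixed *pilot model* and using the resulting gradients to construct an initial model for the new clients. Its convergence bound does not cover this construction, so it leaves open how much finitely many types and pilot models can speed up adaptation.

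We answer this question for a server that already knows the loss of every type. The only missing information is then who has arrived.

**Challenges:** There are two standard approaches.

1. The server can optimize the new objective as a black box. This costs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds with acceleration, where $\kappa$ is the condition number, or about $d\log(1/\varepsilon)$ rounds with cutting planes in dimension $d$.
2. The server can identify every client's type and then optimize offline. This can take $S-1$ rounds, because different types may have the same gradient at most models.

To improve on both, the server must find the optimum while many types remain unidentified. The distinctions that matter are those visible at the optimum, whose location is unknown.

**Illustrative Examples:** Let type $i$ have loss $\frac12\|w\|^2$ plus a small smooth bump, with the $S$ bumps supported on disjoint balls. A deterministic server needs $S-1$ models to name the type of one client. Our protocol optimizes for that client in at most $\log_2S+1$ rounds.

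Finiteness alone does not give such a saving. Take the nondifferentiable types $\frac12\|w\|^2+\max_{j\ne i}w_j$ on $\mathbb R^S$, with subgradient ties broken by smallest index. Each model tests one value of $i$, and the minimizers are distinct. Deterministic optimization then needs $S-1$ models even for one client.

**Contributions:** All results assume known strongly convex types and per-client gradients at commonly broadcast models.

- **A protocol.** We choose at most $P$ pilot models before any client arrives. After the clients answer them, $O(1+S\log^2S/P)$ further rounds suffice. For $K$ clients and one model per round, we obtain a total of $O(\min\{K,\sqrt S\}\log S)$ rounds.
- **A lower bound.** Every randomized protocol that uses $R\le cK/\log S$ rounds and $N$ models in total needs $RN>S^{1-\eta}$ on polynomially conditioned instances. It needs $RN=\Omega(S/\log^5S)$ on quasi-polynomially conditioned ones.
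- **The round complexity.** With one model per round, the worst case over all dimensions, condition numbers and accuracies is $\widetilde\Theta(\min\{K,\sqrt S\})$ rounds.

## 2 Related Work

Ruan et al. (2021) analyze FL with arrivals and departures. The type model and the pilot model come from Anonymous (n.d.). A later version of that work (Chang et al., 2024) gives a nonconvex convergence bound and notes that the initialization rule would need a separate analysis. Clustered FL estimates latent groups in order to train one model per group (Ghosh et al., 2020). Pan et al. (2026) bound the number of stored solutions needed to warm-start a problem whose parameter is observed. The classical round bounds depend on the conditioning or the dimension (Nemirovski & Yudin, 1983; Nesterov, 2004; Arjevani & Shamir, 2015).

The closest results on querying an unknown member of a known family concern matrices, and hence quadratic losses. Jambulapati et al. (2023) spectrally approximate an unknown nonnegative combination of known positive semidefinite matrices from polylogarithmically many matrix–vector products. Amsel et al. (2025) approximate a matrix by a member of a $q$-dimensional linear family using $\widetilde O(\sqrt q)$ products. Both rely on responses that are linear in the query. For general strongly convex types, we know of no earlier bound that is sublinear in $S$ and independent of $d$, $\kappa$, $\varepsilon$ and $K$.

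Our proofs borrow several ideas. The protocol uses majority votes as in halving algorithms (Littlestone, 1988; Hegedüs, 1995). Its analysis is a continuous counterpart of the argument that conflicting certificates of a Boolean function must intersect (Blum & Impagliazzo, 1987). The lower bound uses local smoothing by Moreau envelopes (Guzmán & Nemirovski, 2015) and triangular hashes in the spirit of tree codes (Schulman, 1996).

## 3 Dynamic FL with Latent Client Types

A *session* is a period during which the active clients $k=1,\dots,K$ stay fixed. Logarithms are to base 2 unless written $\ln$, and $S\ge2$.

**Client Types and Loss Functions:** A *library* is a list of type losses $f_1,\dots,f_S:\mathbb R^d\to\mathbb R$. Client $k$ has a local loss $F_k$, a type $\tau(k)\in[S]$ and a data share $p_k>0$, where $\sum_kp_k=1$. The target of the session is
$$w^*=\arg\min_w\sum_kp_kF_k(w).$$
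The server knows the library and the shares. It does not know $\tau$ or the $F_k$.

**Communication Rounds:** In each round the server broadcasts one or more models. For each broadcast model $w$, every client $k$ returns $\nabla F_k(w)$, and the server sees these replies separately. This corresponds to federated averaging with one full-batch local step and no secure aggregation. A *protocol* may perform arbitrary computation at the server, and finally outputs a model $\hat w$.

## 4 Convergence Analysis

**Assumption 1 (Strong Convexity).** *All $f_i$ and $F_k$ are differentiable and $\mu$-strongly convex.*

Let $\Omega$ be a closed ball centered at the origin, with positive radius at least $\max_i\|\nabla f_i(0)\|/\mu$. It contains the minimizer of every mixture of type losses.

**Assumption 2 (Type Accuracy).** *For a known $\delta>0$, we have $\|\nabla F_k(w)-\nabla f_{\tau(k)}(w)\|\le\delta$ for all $k$ and all $w\in\Omega$.*

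The tolerance $\delta$ allows local datasets to be finite samples from their types. We call the types *exact* if $F_k=f_{\tau(k)}$. In that case $\delta$ may be chosen arbitrarily small.

**Definition 1 (Clusters).** *Given $c\subseteq[S]$ and a model $w$, link $i,i'\in c$ when $\|\nabla f_i(w)-\nabla f_{i'}(w)\|\le2\delta$. The connected components are the clusters of $c$ at $w$. A majority cluster is one with more than $|c|/2$ types.*

The gradients in a cluster have diameter at most $\Delta:=2(S-1)\delta$.

**Definition 2 (Exposed Types).** *A type in $c$ is exposed at $w$ if it is not in a majority cluster of $c$. For a partition of $[S]$, exposure refers to the cell containing the type. Refining the partition at $w$ replaces each cell by its clusters.*

The first lemma says that a few fixed models leave little for any one further model to expose.

**Lemma 1 (Pilot Models).** *For every integer $P\ge1$, there is a sequence of at most $P$ models in $\Omega$ with the following property. Let $\Pi_0$ be obtained by refining $\{[S]\}$ at these models in turn. Then at every $w\in\Omega$, at most $S\log S/P$ types are exposed with respect to $\Pi_0$.*

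Proof: See Appendix A. □

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, for every integer $P\ge0$ there is a deterministic protocol that broadcasts at most $P$ pilot models, chosen independently of the session, and then uses at most*
$$1+\min\Big\{\underbrace{K\log S}_{(a)},\ \underbrace{2S\log^2(2S)/P}_{(b)}\Big\}\tag{1}$$
*further rounds of one model each. Its output satisfies $\|\hat w-w^*\|\le19S\delta/\mu$. For $P=0$, term (b) is omitted.*

Proof: See Appendix B. □

Term (a) counts how often the clients' candidate sets can be halved. Term (b) counts progress only on the types exposed at the optimum, so it does not grow with $K$. Neither term depends on $\delta$. With exact types, the same number of rounds therefore gives any desired accuracy.

**Theorem 2 (Lower Bound).** *For every $\eta\in(0,1)$ there are constants $c,C>0$ such that the following holds for all sufficiently large $S$. Let $K,R,N$ be positive integers with*
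$$R\le cK/\log S\qquad\text{and}\qquad RN\le S^{1-\eta}.\tag{2}$$
*There is a library of at most $S$ losses that are $L$-smooth and $\mu$-strongly convex, with $d\le S^C$ and $L/\mu\le S^C$, and a distribution over sessions with these properties.*

1. *Every session has at most $K$ equally weighted clients, exact types, and $\|w^*\|\le1$.*
2. *Every randomized protocol with at most $R$ rounds and at most $N$ broadcast models in total satisfies*
$$\Pr\big[\|\hat w-w^*\|\le1/(6\sqrt S)\big]\le1/100,$$
*even if clients also report their loss values.*

*The same statement holds, with absolute constants, when $S^{1-\eta}$ is replaced by $cS/\log^5S$ and $S^C$ is replaced by $S^{C\log S}$.*

Proof: See Appendix C. □

If each session brings a fresh draw of clients from this distribution, the theorem applies to every session. No archive of earlier models avoids it.

**Corollary 1 (Square-Root Law).** *Let $R^*(S,K)$ be the least number of one-model rounds that suffices, with probability at least $2/3$, for every library of at most $S$ smooth strongly convex types, every target accuracy, and every session of at most $K$ clients with exact types. For large $S$ and absolute constants $c,C>0$,*
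$$c\min\Big\{\frac K{\log S},\frac{\sqrt S}{\log^{5/2}S}\Big\}\le R^*(S,K)\le C\min\{K,\sqrt S\}\log S.$$

Proof: For the upper bound, use Theorem 1 with $P=0$ or $P=\lceil\sqrt S\log S\rceil$, sending one pilot per round. For the lower bound, use the second form of Theorem 2 with $N=R$, together with $R^*\ge1$. □

The pilots can also be sent together in one round. For $4\le R\le N$, Theorem 1 with $P=\lfloor N/2\rfloor$ shows that $R$ rounds and $N$ models suffice whenever $RN\ge24S\log^2(2S)$. Thus, in the range $R\le cK/\log S$, the worst-case trade-off is $RN=\widetilde\Theta(S)$, and pilots fixed in advance attain it.

## 5 Pilot Models and Consensus Gradients for Fast Adaptation

**Motivation:** After the pilots, each client has a set of candidate types. The server could guess one candidate per client and minimize the resulting objective. A wrong guess might then eliminate only one candidate. We instead let the candidates vote separately at every model.

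**Intuition:** The server broadcasts a model at which the voted gradients balance. The true gradients balance at the optimum. If these two points are far apart, strong convexity forces some client's candidates to disagree at both of them. Lemma 1 limits how many types can account for such disagreements.

**Consensus Gradient:** For a nonempty $c\subseteq[S]$ and $i\in c$, let $\rho_i(w)$ be the least radius around $\nabla f_i(w)$ that contains the gradients of more than half of the types in $c$. Define
$$G_c(w)=\sum_{i\in c}\beta_i(w)\nabla f_i(w),\qquad \beta_i(w)\propto\Big(\delta+\min_{i'\in c}\rho_{i'}(w)-\rho_i(w)\Big)_+,\tag{3}$$
where the weights sum to one.

**Pilot Stage:** Start with $c_k=[S]$ for every client. After each reply, replace $c_k$ by its cluster containing $\tau(k)$. The server can find this cluster, because every candidate whose gradient is within $\delta$ of the reply is linked to $\tau(k)$. Process the pilots of Lemma 1 in this way, in order. If $P=0$, there are no pilots.

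**Adaptive Stage:** Set $J=\lfloor S\log^2(2S)/P\rfloor$, with $J=\infty$ if $P=0$. For $t=1,\dots,2J+1$:

1. Find $w_t\in\Omega$ with $\sum_kp_kG_{c_k}(w_t)=0$, and broadcast it.
2. If every client's type is in a majority cluster of its set $c_k$ at $w_t$, output $w_t$ and stop.
3. Otherwise, replace each $c_k$ by its cluster containing $\tau(k)$.

If the loop ends without stopping, output an iterate that has more than half of the iterates within distance $12S\delta/\mu$ of it.

## 6 Hard Client Types

In the hard sessions, the clients' types encode a hidden string $x$. The optimum determines $x$, but each broadcast model tests few types.

**Parameters:** Let $n\ge100$ and $\gamma\ge2$ be integers, and let $\mathbb F$ be a field with $W=2^b\ge n$ elements. Put $D=nb$, assume $2DW\le S$, and set
$$H=\lceil\log D\rceil,\quad\theta=\frac1{16D},\quad\zeta=\frac{(3S)^{-2\gamma}}5,\quad\xi=\frac{\theta\zeta}{64\gamma},\quad\Lambda=\frac4\xi,\quad\mu=\frac\theta{2D^2}.$$

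**Labels:** Identify $x=(x_1,\dots,x_n)\in\mathbb F^n$ with a string of $D$ bits, split into $n$ blocks of $b$ bits. A *node* is a binary string $\sigma$ with $1\le|\sigma|\le D$. We write $\sigma\preceq x$ if $\sigma$ is a prefix of $x$.

Fix linear forms $h_i(x)=\sum_{l<i}A_{i,l}x_l$ over $\mathbb F$. If bit position $j$ lies in block $i$ and $|\sigma|\ge j$, define the label
$$a_j(\sigma)=\big(h_i(\sigma),\ \text{bit }j\text{ of }\sigma\big)\in\mathbb F\times\{0,1\}.$$
This label depends only on the first $j$ bits. The types are the $2DW$ pairs $(j,a)$ with $j\in[D]$ and $a\in\mathbb F\times\{0,1\}$.

**Fixed Choices:** Appendix C.1 shows that we can make the following choices.

- **(P1)** Each node has a unit vector $u_\sigma\in\mathbb R^d$, where $d=\lceil8D^3/\xi^2\rceil$, and $|\langle u_\sigma,u_{\sigma'}\rangle|\le\xi/D$ for $\sigma\ne\sigma'$.
- **(P2)** Each type has an amplitude $\alpha(j,a)\in[1,2]$. Every sum $\sum\pm\ln\alpha(j,a)$ over between $1$ and $2\gamma$ distinct types has absolute value greater than $\zeta$.
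- **(P3)** Let $0\le e<u\le n$, and let $M\subseteq(e,u]$ satisfy $u\in M$ and $|M|<(u-e)/8$. Every form $\sum_{i\in M}c_ih_i$ with $c_u\ne0$ has a nonzero coefficient on some $x_l$ with $l\in(e,u]\setminus M$.

**Loss Functions:** For $1\le t<D$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. Set $\nu(D)=H$ and $\omega_t=2^{\nu(t)/H}\in[1,2]$. Let
$$v_x=\sum_{\sigma\preceq x}u_\sigma,\qquad Q=\operatorname{conv}\{v_x:x\in\mathbb F^n\}.$$
For $|\sigma|\ge j$, put $\ell_{j,\sigma}(y)=\alpha(j,a_j(\sigma))\,\omega_{|\sigma|}\langle u_\sigma,y\rangle$. Define
$$\varphi_{j,a}(y)=\max\big(\{\theta\}\cup\{\ell_{j,\sigma}(y):|\sigma|\ge j,\ a_j(\sigma)\ne a\}\big),$$
$$f_{j,a}(w)=\min_{y\in Q}\Big\{\varphi_{j,a}(y)+\frac\Lambda2\|w-y\|^2\Big\}+\frac\mu2\|w\|^2.\tag{4}$$
The first term in (4) is a Moreau envelope. Hence $f_{j,a}$ is $\mu$-strongly convex and $(\Lambda+\mu)$-smooth. Its gradient is $\Lambda(w-y)+\mu w$, where $y$ attains the minimum.

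Define the default functions $\varphi_j$ and $\bar f_j$ by the same formulas, without the restriction $a_j(\sigma)\ne a$.

**Client Pattern:** Draw $x$ uniformly from $\mathbb F^n$. The session has $D$ equally weighted clients, and client $j$ has type $(j,a_j(x))$. Write $w_x^*$ for its optimum.

## 7 Conclusion

With $S$ known strongly convex types and per-client gradient feedback, adapting to $K$ clients takes $\widetilde\Theta(\min\{K,\sqrt S\})$ one-model rounds in the worst case. Pilot models chosen in advance achieve a nearly optimal trade-off between broadcast models and rounds.

These results concern communication only. Our server searches for pilots and solves a fixed-point problem, and we give no polynomial-time implementation. The lower bound also holds under secure aggregation, since an aggregate can be computed from the separate replies, but our upper bound needs those replies. The lower bound does not cover multiple local steps or different models sent to different clients.

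## 8 Reproducibility

The paper contains no experiments. Complete proofs are in Appendices A–C.

## References

N. Amsel et al. Query efficient structured matrix learning. arXiv preprint, 2025.

Anonymous. Federated learning with dynamic client arrival and departure: Convergence and rapid adaptation via initial model construction. Manuscript under double-blind review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

Z.-L. Chang, D.-J. Han, S. Hosseinalipour, M. Chiang, and C. G. Brinton. Communication-efficient federated learning under dynamic device arrival and departure: Convergence analysis and algorithm design. arXiv:2410.05662, 2024 (revised version).

A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

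C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong. Towards flexible device participation in federated learning. *AISTATS*, 2021.

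L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.

## A Proof of Lemma 1

Write $c(i)$ for the current cell of type $i$. The potential $\sum_i\log|c(i)|$ starts at $S\log S$, is nonnegative, and never increases under refinement.

While some $w\in\Omega$ exposes more than $S\log S/P$ types, append $w$ to the sequence and refine at $w$. The cell of each exposed type shrinks by a factor of at least two. The potential therefore falls by more than $S\log S/P$, so the process stops after at most $P$ steps. □

## B Proof of Theorem 1

Let $w^\circ\in\Omega$ minimize $\sum_kp_kf_{\tau(k)}$. By Assumption 2, the true objective has gradient norm at most $\delta$ at $w^\circ$. Hence
$$\|w^\circ-w^*\|\le\delta/\mu.\tag{5}$$

**Step 1: The iterates exist.** Differentiable convex functions on $\mathbb R^d$ have continuous gradients. Each $\rho_i$ is an order statistic of continuous functions, and the unnormalized weights in (3) sum to at least $\delta$. Thus $G_c$ is continuous.

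On the boundary of $\Omega$, every type satisfies
$$\langle\nabla f_i(w),w\rangle\ge\mu\|w\|^2-\|\nabla f_i(0)\|\|w\|\ge0.$$
The field $\sum_kp_kG_{c_k}$ is a convex combination of these gradients at each point, so its inner product with $w$ is also nonnegative on the boundary. By Brouwer's fixed-point theorem, a continuous field on a ball with this property has a zero in the ball.

**Step 2: The consensus follows a majority.** Suppose $c$ has a majority cluster $M$ at $w$. Then $\min_i\rho_i(w)\le\Delta$, so $\beta_i(w)>0$ implies $\rho_i(w)\le\Delta+\delta$. The ball defining $\rho_i(w)$ contains the gradient of a member of $M$, because two majorities intersect. Therefore
$$\|G_c(w)-\nabla f_{i'}(w)\|\le2\Delta+\delta\qquad\text{for all }i'\in M.\tag{6}$$

**Step 3: Term (a).** If the protocol stops at $w_t$, then (6) gives $\|\sum_kp_k\nabla f_{\tau(k)}(w_t)\|\le2\Delta+\delta$. Hence $\|w_t-w^\circ\|\le4S\delta/\mu$, and (5) gives the claimed accuracy.

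In every round that does not stop, some set $c_k$ shrinks by a factor of at least two. This happens at most $\log S$ times per client. So there are at most $K\log S+1$ adaptive rounds.

**Step 4: A potential attached to the optimum.** Let $P\ge1$. Let $\Pi_t$ be the refinement of $\Pi_{t-1}$ at $w_t$, and let $\Pi_t(i)$ be its cell containing $i$. At the start of round $t$ we have $c_k=\Pi_{t-1}(\tau(k))$.

Let $E$ be the set of types exposed at $w^\circ$ with respect to $\Pi_0$. By Lemma 1, $|E|\le S\log S/P$. Each cell has at most one majority cluster, so
$$\|\nabla f_i(w^\circ)-\nabla f_{i'}(w^\circ)\|\le\Delta\qquad\text{if }i,i'\notin E\text{ share a cell of }\Pi_0.\tag{7}$$
Define
$$\Phi_t=\sum_{i\in E}\Big(\log|\Pi_t(i)|+\mathbf 1\{\Pi_t(i)\not\subseteq E\}\Big).$$
Each logarithm and each indicator is nonnegative and nonincreasing in $t$, and $\Phi_0\le|E|\log(2S)$. Call round $t$ *good* if $\Phi_{t-1}-\Phi_t<1$. At most $J$ rounds are not good.

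In a good round, no type of $E$ is exposed at $w_t$ with respect to $\Pi_{t-1}$, and no indicator changes.

**Step 5: Good rounds are accurate.** Fix a good round $t$ and a client with type $i$ and cell $c=\Pi_{t-1}(i)$. We claim that some convex combination $\tilde f$ of type losses satisfies
$$\|\nabla\tilde f(w_t)-G_c(w_t)\|\le2\Delta+\delta,\qquad\|\nabla\tilde f(w^\circ)-\nabla f_i(w^\circ)\|\le\Delta.\tag{8}$$

If $c\cap E=\emptyset$, take $\tilde f=\sum_{i'\in c}\beta_{i'}(w_t)f_{i'}$. The first difference is zero, and (7) bounds the second.

Otherwise, since the round is good, $c$ has a majority cluster $M$ at $w_t$ that contains $c\cap E$. There are two cases.

- If $i\in M$, take $\tilde f=f_i$ and use (6).
- If $i\notin M$, then $i\notin E$, so $c\not\subseteq E$. The indicators of the types in $c\cap E$ do not change, so $M\not\subseteq E$. Take $\tilde f=f_{i'}$ for some $i'\in M\setminus E$, and use (6) and (7).

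This proves (8). Put $r=\|w_t-w^\circ\|$. Since $\tilde f$ is $\mu$-strongly convex,
$$\langle G_c(w_t)-\nabla f_i(w^\circ),\,w_t-w^\circ\rangle\ge\mu r^2-(3\Delta+\delta)r.$$
Average this inequality over the clients with weights $p_k$. The left side becomes zero, by the definitions of $w_t$ and $w^\circ$. Thus $r\le(3\Delta+\delta)/\mu\le6S\delta/\mu$.

**Step 6: Term (b).** The loop has at most $2J+1$ rounds. If all are executed, more than half are good, so every good iterate qualifies under the output rule. Any qualifying iterate is within $12S\delta/\mu$ of a good one, and hence within $18S\delta/\mu$ of $w^\circ$. Adding (5) completes the proof. □

## C Proof of Theorem 2

We use the construction of Section 6.

### C.1 The Fixed Choices Exist

**(P1).** Draw the $u_\sigma$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-d\xi^2/(2D^2)}\le2e^{-4D}$. There are fewer than $2^{2D+1}$ pairs, so the total failure probability is below one.

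**(P2).** Draw the numbers $\ln\alpha(j,a)$ independently and uniformly from $[0,1/2]$. Each nontrivial signed sum lies in $[-\zeta,\zeta]$ with probability at most $4\zeta$. There are at most $(3S)^{2\gamma}$ such sums, so the total failure probability is at most $4/5$.

**(P3).** Draw the $A_{i,l}$ independently and uniformly from $\mathbb F$. Fix $e,u,M$ and the $c_i$, and put $s=u-e\ge9$. For each $l\in(e,u]\setminus M$, the coefficient of $x_l$ contains the term $c_uA_{u,l}$. These coefficients are therefore independent and uniform, and they all vanish with probability at most $W^{-7s/8}$.

For given $e$ and $u$, there are at most $2^sW^{s/8}$ choices of $M$ and the $c_i$. Since $W\ge n\ge100$, the total failure probability is at most
$$n\sum_{s\ge9}(2W^{-3/4})^s\le n\sum_{s\ge9}W^{-s/2}<1.$$

### C.2 Masses of a Model

Given $w\in\mathbb R^d$, let $\bar y$ be its projection onto $Q$. Fix a representation $\bar y=\sum_x\lambda_xv_x$ as a convex combination, and put
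$$m(\sigma)=\sum_{x\succeq\sigma}\lambda_x,\qquad z(\sigma)=\omega_{|\sigma|}m(\sigma).$$
The masses $m(\sigma)$ are nonincreasing along each path down the tree. By (P1),
$$|\langle u_\sigma,\bar y\rangle-m(\sigma)|\le\xi.\tag{9}$$

Let $y$ attain the minimum in (4), either for a type or for a default function. By optimality, $y$ is the projection of $w-s/\Lambda$ onto $Q$, where $s$ is a subgradient at $y$ of the corresponding function $\varphi$. That function is 4-Lipschitz and projection is nonexpansive, so $\|y-\bar y\|\le4/\Lambda=\xi$. Together with (9), this gives
$$|\ell_{j,\sigma}(y)-\alpha(j,a_j(\sigma))\,z(\sigma)|\le8\xi\qquad\text{whenever }|\sigma|\ge j.\tag{10}$$

### C.3 The Optimum Determines the Hidden String

**Lemma 2.** *For all $x\ne x'$, we have $\|w_x^*\|\le\sqrt{2D}$ and $\|w_x^*-w_{x'}^*\|>1/2$.*

Proof: If $a_j(\sigma)\ne a_j(x)$, then $\sigma\not\preceq x$, so $\ell_{j,\sigma}(v_x)\le4\xi\le\theta$. Also $\|v_x\|^2\le2D$ by (P1). The session objective at $v_x$ is therefore at most $\theta+\mu D$.

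Every envelope term in (4) is at least $\theta$. It follows that $\|w_x^*\|^2\le2D$, and that each of the $D$ envelope terms at $w_x^*$ is at most $\theta+\mu D^2=3\theta/2$.

Take the masses of $w_x^*$. Let $\sigma^j$ be the length-$j$ prefix of $x$ with its last bit flipped. Its label differs from $a_j(x)$, so (10) gives
$$m(\sigma^j)\le3\theta/2+8\xi\le2\theta.$$
Every length-$D$ string other than $x$ extends some $\sigma^j$. Hence $m(x)\ge1-2\theta D=7/8$.

By the same argument, the model $w_{x'}^*$ gives $x'$ mass at least $7/8$, and so gives $x$ mass at most $1/8$. By (9), the projections of the two optima differ by at least $3/4-2\xi>1/2$ in the direction $u_x$. Since projection is nonexpansive, the optima are at least this far apart. □

### C.4 Each Model Tests Few Types

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For every $w\in\mathbb R^d$ there is a set $\mathcal T(w)$ of at most*
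$$T:=2(C_1DH^3)^{1+1/\gamma}$$
*types such that, for all $(j,a)\notin\mathcal T(w)$, the functions $f_{j,a}$ and $\bar f_j$ have the same value and gradient at $w$.*

Proof: Let $y_j$ attain the minimum defining $\bar f_j(w)$, and put $M_j=\varphi_j(y_j)\ge\theta$. Include $(j,a)$ in $\mathcal T(w)$ if some node $\sigma$ has $a_j(\sigma)=a$ and $\ell_{j,\sigma}(y_j)=M_j$. Choose one such node as the *witness* of $(j,a)$.

If $(j,a)\notin\mathcal T(w)$, then $\varphi_{j,a}=\varphi_j$ near $y_j$. So $y_j$ is a local minimizer in (4), and by convexity it is the global one. The values and gradients therefore agree. It remains to bound $|\mathcal T(w)|$.

*There are few witnesses.* If $\sigma$ is the witness of $(j,a)$, then (10) gives
$$|\alpha(j,a)z(\sigma)-M_j|\le8\xi.\tag{11}$$
In particular, $z(\sigma)\ge\theta/4$ and $m(\sigma)\ge\theta/8=1/(128D)$.

Every descendant $\sigma'$ of $\sigma$ has $a_j(\sigma')=a$ and $\ell_{j,\sigma'}(y_j)\le M_j$. By (10) and (11),
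$$z(\sigma')\le z(\sigma)+16\xi\le(1+64\xi/\theta)z(\sigma)\le2^{1/(2H)}z(\sigma),$$
where the last step uses $64\xi/\theta=\zeta/\gamma\le1/(3H)$.

Suppose $t=|\sigma|<D$, and let $t^+=\min\{t+2^{\nu(t)},D\}$. Then $\nu(t^+)\ge\nu(t)+1$, so $\omega_{t^+}\ge2^{1/H}\omega_t$. Every descendant $\sigma'$ at depth $t^+$ therefore satisfies
$$m(\sigma')\le2^{-1/(2H)}m(\sigma).\tag{12}$$

The nodes of mass at least $1/(128D)$ are covered by at most $128D$ root-to-leaf paths, because the maximal ones are pairwise incomparable. Fix one path and a value $\nu<H$. The intervals $[t,t^+]$ with $\nu(t)=\nu$ are disjoint. By (12), the path has at most $1+2H\log(128D)$ witnesses at such depths.

Summing over $\nu$ and over the paths, and including the leaves, gives $O(DH^3)$ distinct witnesses.

*Witnesses cannot be reused often.* Form a bipartite graph whose vertices are the positions $j\in[D]$ and the witnesses. For each $(j,a)\in\mathcal T(w)$, join $j$ to the witness of $(j,a)$. The two endpoints determine $a$, so the graph is simple and has $|\mathcal T(w)|$ edges. It has $V\le C_1DH^3$ vertices.

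By (11), each edge satisfies
$$|\ln\alpha(j,a)+\ln z(\sigma)-\ln M_j|\le16\xi/\theta.$$
Suppose there is a cycle of length at most $2\gamma$. Take the alternating sum of these expressions around it. The vertex terms cancel, leaving a signed sum of logarithms of amplitudes of distinct types. Its absolute value is at most $32\gamma\xi/\theta=\zeta/2$, which contradicts (P2).

A graph on $V$ vertices with no such cycle has at most $V^{1+1/\gamma}+V$ edges. Otherwise, repeatedly deleting vertices of degree at most $V^{1/\gamma}+1$ leaves a nonempty subgraph. A breadth-first search to depth $\gamma$ in that subgraph then finds more than $V$ distinct vertices, which is impossible. Hence $|\mathcal T(w)|\le T$. □

### C.5 Few Tests Do Not Reveal the Hidden String

**Lemma 4.** *If $R\le n/20$ and $NT\le nW/200$, then a protocol with at most $R$ rounds and $N$ models guesses $x$ with probability at most $1/100$.*

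Proof: Fix the protocol's random bits.

*A referee.* We simulate the clients by a referee who maintains a space $U$ of linear forms whose values at $x$ have been disclosed. Initially $U=\{0\}$. Call block $i$ *open* if $h_i\in U$.

For each broadcast model $w$, every type $(j,(c,\text{bit}))\in\mathcal T(w)$ produces a test $(i,c)$, where $i$ is the block containing $j$. In each round, the referee does the following.

1. It processes that round's tests in a fixed order. A test on an open block is skipped. For any other test, it announces whether $h_i(x)=c$. If so, the test is a *hit*, and $h_i$ is added to $U$.
2. Let $O_t$ be the set of blocks open after the tests of round $t$. For each $i\in O_t$, it discloses $x_i$ and adds this coordinate form to $U$. This is done once per round.

These disclosures determine all replies. If the block of client $j$ lies in $O_t$, its type is known. Otherwise every test on that block in this round failed, so by Lemma 3 the client replies as $\bar f_j$ would.

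*The disclosed space grows slowly.* Let $Y$ be the set of all blocks hit during the run. Set $e_0=0$, and let $e_t$ be the largest $u\in[e_{t-1},n]$ with
$$u-e_{t-1}\le8\big(1+|Y\cap(e_{t-1},u]|\big).$$
We show by induction that $O_t\subseteq[e_t]\cup Y$, starting from $O_0=\emptyset$.

Put $e=e_{t-1}$, and take $i\in O_t\setminus Y$ with $i>e$. By the induction hypothesis,
$$h_i\in\operatorname{span}\{h_l:l\in Y\}+\operatorname{span}\{x_l:l\in[e]\cup Y\}.$$
The forms $h_l$ with $l\le e$ involve only $x_1,\dots,x_e$. So some combination of $h_i$ and the forms $h_l$, $l\in Y\cap(e,n]$, has zero coefficient on every $x_l$ with $l>e$ and $l\notin Y$. In this combination, $h_i$ has coefficient one.

Let $u\ge i$ be the largest index of a form that appears in it with nonzero coefficient. Put $M=(Y\cup\{i\})\cap(e,u]$. Property (P3) forces $u-e\le8|M|$. Hence $i\le u\le e_t$, which completes the induction.

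Telescoping gives $e_R\le8R+8|Y|$. At the end, $U$ is spanned by the $h_i$ with $i\in Y$ and the $x_i$ with $i\in O_R$. Therefore
$$\dim U\le8R+10|Y|.\tag{13}$$

*Hits are rare.* Number the tests consecutively. There are at most $N_0=\lfloor nW/200\rfloor$ of them. For $I\subseteq[N_0]$, define the *$I$-run* by modifying the referee as follows.

- At a position outside $I$, a test on a block that is not open is declared a failure without looking at $x$.
- At a position in $I$, the run aborts if the block is open. Otherwise it reads $h_i(x)$, records a hit if this equals $c$, and aborts if it does not.

Replies are computed from the disclosures as before. Say that the $I$-run *passes* if it records hits at all positions of $I$.

Until it aborts, the $I$-run has seen only the values of the forms in $U$. Conditional on its history, $x$ is uniform on an affine space of dimension $n-\dim U$. Each required hit thus has conditional probability at most $1/W$, and the run passes with probability at most $W^{-|I|}$. The bound (13) also holds for the $I$-run, since its proof uses only linear algebra.

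Put $k=\lceil n/20\rceil$. If the first $k$ hits of the true run occur at the positions $I$, then the $I$-run passes. Hence
$$\Pr[\text{at least }k\text{ hits}]\le\binom{N_0}kW^{-k}\le\Big(\frac{3N_0}{kW}\Big)^k\le0.3^k.$$

If the true run has hits exactly at $I$, with $|I|<k$, then it coincides with the $I$-run. In that run, (13) gives $\dim U\le0.9n$. So the $I$-run passes and guesses $x$ with probability at most $W^{-|I|}W^{-n/10}$. Summing over $I$ gives at most
$$(1+1/W)^{N_0}W^{-n/10}\le\exp(n/200)\,W^{-n/10}.$$
Since $W\ge n\ge100$, the two bounds add up to less than $1/100$. □

### C.6 Choice of Parameters

Rounds that broadcast no model can be deleted, so we may replace $R$ by $\min\{R,N\}$. Then $R^2\le RN$. Set $n=100R$, and let $W$ be the largest power of two not exceeding $S/(2n\log S)$.

Under either hypothesis on $RN$, for large $S$ we have
$$W\ge\frac S{4n\log S}\ge n,\qquad D\le100R\log S,\qquad2DW\le S,\qquad H\le\log S.$$
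Taking $c\le1/100$ gives $D\le K$. We also have $nW/200\ge S/(800\log S)$. For an absolute constant $C_2$ and large $S$,
$$C_1DH^3\le C_2R\log^4S\le S.$$
It follows that
$$NT\le2C_2\,RN\,S^{1/\gamma}\log^4S.$$

If $RN\le S^{1-\eta}$, choose $\gamma=\lceil2/\eta\rceil$. If $RN\le cS/\log^5S$, choose $\gamma=\lceil\log S\rceil$ and take $c\le1/(3200C_2)$. In both cases $NT\le nW/200$ for large $S$, so Lemma 4 applies. The dimension $d$ and the condition number $1+\Lambda/\mu$ are both $S^{O(\gamma)}$, as required.

Finally, replace each loss $f(w)$ by $f(\sqrt{2D}\,w)$. This preserves the condition number and the information available to a protocol. By Lemma 2, the optima now lie in the unit ball, and their pairwise distances exceed $1/(2\sqrt{2D})\ge1/(3\sqrt S)$. An output within $1/(6\sqrt S)$ of the optimum therefore identifies $x$. By Lemma 4, this happens with probability at most $1/100$. □
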